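# A square-root law for the number of spanning trees in bounded-degree switched Ethernet networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multiple Spanning Tree Protocol lets a provider install several spanning trees and distribute the traffic among them. We determine, up to polylogarithmic factors, how much is lost in the worst case by installing only $k$ trees. Consider a network with $n$ nodes, link capacities of at least 1, and total capacity at most $\Delta$ at each node, where $\Delta\ge4$. Without knowing the traffic, we construct $k$ spanning trees among which every point-to-point traffic matrix can be split with maximum link utilization $\tilde O(1+\Delta\sqrt n/k+\Delta n/k^2)$ times that of an optimal multicommodity flow. We show that this is tight in the worst case, with parallel links allowed, even if the trees may depend on the traffic. Hence, for bounded $\Delta$, a polylogarithmic loss takes $\tilde\Theta(\sqrt n)$ trees. It takes $\tilde\Omega(n)$ trees if the splitting is also fixed in advance. For bounded $\Delta$ and virtual networks with at most $r$ terminals, each loading its subtree uniformly, the worst-case loss is $\tilde\Theta(1+n/k^{r/(r-1)})$ for every fixed $r\ge2$.

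*Keywords:* Traffic Engineering, Multiple Spanning Tree Protocol, Network Design, Semi-Oblivious Routing

## 1. Introduction

A central task of traffic engineering is to spread traffic so that no link is much more loaded than it has to be. In a switched Ethernet network this is difficult, because frames must be forwarded along a spanning tree. The Multiple Spanning Tree Protocol (MSTP) eases the restriction: several trees are installed, and each virtual local area network (VLAN) is mapped onto one of them.

Fortz, Gouveia and Joyce-Moniz [1] studied the minimization of the worst-case link utilization when every VLAN has its own tree. They proved that the problem is $\mathcal{NP}$-hard and compared three mixed-integer formulations. They also pointed out that deployed networks map many VLANs onto a few trees, and suggested that this probably wastes capacity. In this paper we ask how much capacity is wasted, and how many trees are needed to recover it.

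The general answer available so far comes from oblivious routing [3, 4, 5]. With about as many spanning trees as there are links, the utilization can be kept within a logarithmic factor of the optimum. In that approach each demand is split among the trees in fixed proportions. A provider, however, is free to choose the mapping according to the traffic, as in the model of Santos *et al.* [2].

We show that, in networks of bounded degree and comparable capacities, this freedom reduces the number of trees from linear to a square root. Scale the capacities to be at least 1, and let $\Delta\ge4$ bound the total capacity at a node. For splittable point-to-point traffic, we prove that the worst-case ratio between the utilization with $k$ trees and the utilization with unrestricted routing is

$$\tilde\Theta\left(1+\frac{\Delta\sqrt n}{k}+\frac{\Delta n}{k^2}\right).$$

The upper bound is attained by one family of trees that serves all traffic matrices, so only the mapping has to change when the traffic does. The lower bound holds even for trees designed for a known traffic matrix. We also treat VLANs with up to $r$ terminals, for fixed $r$, assuming that a VLAN puts the same load on every link of its subtree. For bounded $\Delta$, the threshold $\sqrt n$ then becomes $n^{1-1/r}$.

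The saving comes from the fact that one spanning tree can hold many node-disjoint subtrees, each serving different demands. We sample these subtrees independently, so they overlap heavily. The main new step is a priority rule, based on minimum cuts, that makes them disjoint while destroying only a small part of their routes.

Section 2 introduces the notation and the known results that we use. Section 3 defines the problem, and Section 4 reviews earlier work. The lower bounds are proved in Section 5. In Section 6 we construct the trees, and in Section 7 we compare them with unrestricted routing. Section 8 concludes.

## 2. Notation and definitions

A *network* is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes, $m$ links and rational capacities $C_e\ge1$. Parallel links are allowed, and loops are not. For $A\subseteq V$, $\delta(A)$ is the set of links with exactly one end in $A$. For $F\subseteq E$, let $C(F)=\sum_{e\in F}C_e$. We define

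$$C_v=C(\delta(v)),\qquad M=\sum_{v\in V}C_v,\qquad W=\sum_{v\in V}C_v^2,\qquad \lambda=\lceil\log_2M\rceil+1 .$$

Thus $n\le M$, $2m\le M$ and $W\le M^2$. If $C_v\le\Delta$ for all $v$, then $M\le\Delta n$ and $W\le\Delta^2n$.

An integer $r\ge2$ is fixed throughout, and constants may depend on it. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(\Delta n)$.

For a spanning tree $T$ and a link $e\in T$, let $y_T(e)=C(\delta(A))$, where $A$ is a component of $T-e$. Let $y_T(e)=0$ for $e\notin T$. We use two known results.

**Fact 1** (Räcke [3], Andersen and Feige [4], with the trees of Abraham and Neiman [6]). *For every network, one can compute in polynomial time a distribution over spanning trees such that $\mathbb E\,y_T(e)\le\alpha C_e$ for all $e\in E$, where $\alpha=O(\lambda^2)$.*

The known bounds on $\alpha$ are better, the latest being $O(\log n)$ [5].

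**Fact 2** (Leighton and Rao [7]). *(a) Given nonnegative node weights $\pi$, one can find in polynomial time a set $A$ that minimizes $C(\delta(A))/\min\{\pi(A),\pi(V\setminus A)\}$ within a factor $O(\log n)$.*

*(b) In a 3-regular expander with $n$ nodes, one unit of flow can be sent between every pair of nodes simultaneously, with load $O(n\log n)$ on each link.*

Here an expander is a graph whose edge expansion is at least a fixed positive constant. Such graphs exist for all large even $n$.

We also use two Chernoff bounds. If $J$ is a sum of independent variables with values in $[0,\eta]$ and $\mathbb EJ\le\mu$, then

$$\Pr(J\ge2\mu+\eta\xi)\le e^{-\xi}\qquad\text{for all }\xi\ge0. \tag{1}$$

This follows from $\mathbb E e^{J/\eta}\le e^{(e-1)\mu/\eta}$. If $J$ is a sum of independent 0–1 variables and $\mathbb EJ\ge\mu$, then

$$\Pr(J\le\mu/2)\le e^{-\mu/8}. \tag{2}$$

## 3. Problem definition

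We identify a VLAN with its set of terminals $S\subseteq V$, where $2\le|S|\le r$. There are at most $n^r$ such sets. A *demand* $d$ gives each VLAN a volume $d(S)\ge0$, and we write $|d|=\sum_Sd(S)$. For a spanning tree $T$, let $T[S]$ be the smallest subtree of $T$ that contains $S$.

Given a family $\mathcal T$ of spanning trees, let $x_{S,T}$ be the volume of VLAN $S$ mapped onto $T$. The best worst-case link utilization, denoted $U(\mathcal T,d)$, is the minimum of $U^{max}$ subject to

$$\sum_{T\in\mathcal T}x_{S,T}=d(S)\qquad\text{for all }S, \tag{3a}$$

$$\sum_{S}\ \sum_{T\in\mathcal T:\,e\in T[S]}x_{S,T}\le C_e\,U^{max}\qquad\text{for all }e\in E, \tag{3b}$$

$$x\ge0. \tag{3c}$$

Let $U^*(d)$ be the value of this linear program when $\mathcal T$ contains all spanning trees. The *ratio* of $\mathcal T$ is the supremum of $U(\mathcal T,d)/U^*(d)$ over all $d\ne0$. The problem is to find at most $k$ trees with a small ratio. Since ratios are invariant under scaling of $d$, we do not impose $U^{max}\le1$.

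For $r=2$, a demand is a traffic matrix, the loads are those of [1], and $U^*(d)$ is the utilization of an optimal multicommodity flow. For $r>2$, a VLAN loads all links of its subtree equally, as broadcast traffic does. This agrees with the loads of [1] up to a constant factor whenever the demands between all pairs of terminals of a VLAN are within a constant factor of each other. Program (3) allows a VLAN to be split among trees. Corollary 2 deals with VLANs that cannot be split.

## 4. State of the art

Research on the MSTP has concentrated on heuristics and integer programming; see the review in [1]. Santos *et al.* [2] optimize the trees together with the assignment of demands to them. The SPAIN architecture [8] merges precomputed paths into trees, each installed as a VLAN, and PAST [9] installs one tree per address. To our knowledge, this literature contains no tight worst-case relation between the number of trees and the utilization.

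The closest general results concern oblivious routing. Fact 1 yields a family with polylogarithmic ratio in which the splitting proportions are fixed. Hajiaghayi [5] obtains ratio $O(\log n)$ with at most $m$ spanning trees. He also shows, on networks containing links of very large capacity, that any distribution as in Fact 1 needs $\Omega(m/\alpha)$ trees. Theorem 2 below shows that fixed proportions need a nearly linear number of trees even with unit capacities and degree 3.

Fixing the routes while adapting the proportions is known as semi-oblivious routing [10]. Zuzic, Haeupler and Roeyskoe [11] proved that few random paths per pair of nodes give a polylogarithmic ratio; $O(\log n)$ paths suffice when the degrees are bounded. Their paths are not required to fit into a small number of trees, which is the constraint that the MSTP imposes.

Other sparse routing structures do not satisfy this constraint either. Goyal, Rademacher and Vempala [12] use the union of a few spanning trees, in which a route may change trees. Goranci *et al.* [13] combine about $\sqrt m$ electrical flows. Recent work on spanning tree congestion [14, 15] concerns a single tree and one particular demand.

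We borrow several ideas. The decomposition in Section 6.1 is that of Long, Pettie and Saranurak [16], who build on [17]. The random pruning of a tree is the rounding method of Garg, Konjevod and Ravi [18]. Covering all demands through exponentially small failure probabilities follows the strategy of [11]. Crossing demands in a grid are a classical obstruction for disjoint paths [19].

## 5. Lower bounds

We first show that few trees cannot do well, even when the demand is known.

**Theorem 1.** *Let $\Delta\ge4$ and let $n$ be sufficiently large. For each of the following bounds, there are a network with at most $n$ nodes, unit capacities and degrees at most $\Delta$, and a demand $d$, such that the bound holds for every $k$ and every family $\mathcal T$ of at most $k$ spanning trees:*

$$\text{(a)}\quad\frac{U(\mathcal T,d)}{U^*(d)}=\Omega\left(\frac{\Delta n}{k^{r/(r-1)}\log n}\right),\qquad\qquad\text{(b)}\quad\frac{U(\mathcal T,d)}{U^*(d)}=\Omega\left(\frac{\Delta\sqrt n}{k}\right).$$

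*For $\Delta=4$, the networks have no parallel links.*

*Proof.* Let $b=\lfloor\Delta/4\rfloor$.

(a) We may assume that $n$ is even. Take a 3-regular expander and replace each link by $b$ parallel links. Spread a total volume $n$ uniformly over all sets of $r$ nodes.

The VLANs containing a given pair of nodes have total volume $O(1/n)$. Join each pair of terminals of each VLAN by a random path taken from the flow of Fact 2(b), choosing parallel links uniformly. The union of these paths contains a tree connecting the VLAN, and this tree extends to a spanning tree. Hence $U^*(d)=O(\log n/b)$.

Let $z=n/(2k)^{1/(r-1)}$. Every spanning tree has degree at most 3. Root it, and repeatedly choose a deepest node that has more than $z$ remaining descendants, counting itself. Delete the tree links at that node and set these descendants aside. This deletes at most $3n/z$ links. Each resulting component is a single node or has at most $z$ nodes.

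A component with $n'$ nodes contains at most a fraction $(n'/n)^r$ of the VLANs. The components of one tree therefore contain at most a fraction $(z/n)^{r-1}=1/(2k)$ of them. Consequently, a volume of at least $n/2$ uses a deleted link, whichever tree it is mapped onto. The trees have at most $3kn/z\le6k^{r/(r-1)}$ deleted links in total, so $U(\mathcal T,d)\ge n/(12k^{r/(r-1)})$.

(b) Take the $h\times h$ grid with $h=\lfloor\sqrt n\rfloor$, and replace each link by $b$ parallel links. For $i=1,\dots,h$, put one unit of demand between the nodes $(i,1)$ and $(h+1-i,h)$. Routing it along row $i$, then column $i$, then row $h+1-i$ shows that $U^*(d)\le2/b$.

The terminals of any two demands alternate around the boundary of the grid. By planarity, their paths in any spanning tree share a node. Pairwise intersecting paths in a tree have a common node, and at most four tree links meet that node. Some tree of $\mathcal T$ carries a volume of at least $h/k$, so $U(\mathcal T,d)\ge h/(4k)$. □

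Next we show that the mapping must depend on the traffic.

**Theorem 2.** *Let $r=2$ and let $G$ be a 3-regular expander with unit capacities. Fix $k$ spanning trees and, for every pair of nodes, the proportions in which its volume is split among them. Then some demand $d$ is routed with utilization $\Omega(n/(k\log^2n))\cdot U^*(d)$.*

*Proof.* For some tree $T$, the proportions given to $T$ sum to at least $n(n-1)/(2k)$. Call these proportions the weights of the pairs.

Remove a centroid of $T$ and recurse on the components. The subtrees $D$ met in this process have total size at most $n(1+\log_2n)$. Every pair can be charged to a subtree $D$ that contains it and whose centroid lies on its path. So the pairs charged to some $D$ have weight $\Omega(|D|\,n/(k\log n))$.

The pairs within $D$ can be partitioned into at most $|D|$ matchings. Hence some matching of pairs charged to $D$ has weight $\Omega(n/(k\log n))$. Let $d$ give one unit to each of its pairs. One of the at most three links at the centroid then has load $\Omega(n/(k\log n))$.

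On the other hand, we can route each pair through a uniformly random intermediate node, as in [20]. This requires a volume of at most $2/n$ between any two nodes, so $U^*(d)=O(\log n)$ by Fact 2(b). □

## 6. Network design

The construction depends on an integer $K$ with $1\le K\le M$, and produces $O(K\lambda^{10})$ trees. Its aim is to ensure that a set of links of small capacity cannot block much routable traffic in all the trees at once. We divide the task into three sub-problems:

Sub-problem 1: Decomposing the network;

Sub-problem 2: Designing the trees of a cluster;

Sub-problem 3: Avoiding a set of links.

Section 6.4 combines their solutions.

### 6.1. Sub-problem 1: Decomposing the network

Let $H=(V_H,E_H)$ be a connected subgraph with at least two nodes, and let $\delta_H$ denote its cuts. Given $X\subseteq E_H$, define

$$\pi(A)=\sum_{v\in A}C(\delta_H(v)\cap X).$$

The next lemma is a capacitated form of [16, Lemma 2.4].

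**Lemma 1.** *In time polynomial in $M$ and the input size, one can find $X\subseteq E_H$ such that every component of $H-X$ has at most $|V_H|/2$ nodes and, for some $\beta=\Omega(1/\lambda)$,*

$$C(\delta_H(A))\ge\beta\min\{\pi(A),\pi(V_H\setminus A)\}\qquad\text{for all }A\subseteq V_H. \tag{4}$$

*Proof.* Start with $X=E_H$ and apply Fact 2(a). If the set found has ratio at least $1/5$, then (4) holds. Otherwise, let $A$ be a side of the cut with at most $|V_H|/2$ nodes. Remove from $X$ the links inside $A$, add $\delta_H(A)$, and repeat.

Each new component lies within $A$ or within an old component, so the size condition is preserved. The removed links have capacity at least $(\pi(A)-C(\delta_H(A)))/2>2C(\delta_H(A))$. Thus $C(X)$ decreases by more than 1, and there are at most $M$ rounds. □

Apply Lemma 1 to $G$, and then recursively to every component of $H-X$ with at least two nodes. We call the subgraphs $H$ treated in this way *clusters*, and write $X_H$ for their sets $X$. Clusters of equal depth are node-disjoint, and there are at most $\lambda$ depths. The sets $X_H$ are nonempty and disjoint, so there are at most $m$ clusters.

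For a cluster $H$ and sets $A,B\subseteq V_H$, define

$$\sigma(B)=C(\delta_H(B))+\pi(B),\qquad\kappa(A)=\min\{\sigma(B):A\subseteq B\subseteq V_H\}.$$

The number $\kappa(A)$ measures how much flow $A$ can send to $X_H$, and it is computed by one minimum cut. The function $\kappa$ is monotone, and it is subadditive because $\sigma$ is. Moreover, $1\le\kappa(A)\le M$ for $A\neq\emptyset$, and $\kappa(\{v\})\le2C_v$.

For a demand $d$, let $\hat d(A)=\sum_Sd(S)\,|S\cap A|$. We say that $d$ is *anchored in $H$* if all VLANs in its support lie in $V_H$ and

$$\hat d(A)\le\kappa(A)\qquad\text{for all }A\subseteq V_H. \tag{5}$$

In particular, $|d|\le\kappa(V_H)$.

**Lemma 2.** *If $U^*(d)\le1$, then $d=\sum_Hd_H$, where $d_H/r$ is anchored in $H$ for every cluster $H$.*

*Proof.* Take a solution $x$ of (3) over all spanning trees, with $U^{max}\le1$. Assign the volume $x_{S,T}$ to the deepest cluster $H$ that contains $T[S]$. This defines $d_H$. The subtree $T[S]$ uses a link of $X_H$, since otherwise it would lie in a deeper cluster.

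Let $A\subseteq B\subseteq V_H$. A subtree assigned to $H$ with a terminal in $A$ uses either a link of $\delta_H(B)$ or a link of $X_H$ inside $B$. By (3b), these subtrees have total volume at most $\sigma(B)$. Each has at most $r$ terminals, so $\hat d_H(A)\le r\sigma(B)$. □

### 6.2. Sub-problem 2: Designing the trees of a cluster

In this section and the next, a cluster $H$ is fixed and all VLANs lie in $V_H$.

Draw a spanning tree $R$ of $H$ from the distribution of Fact 1. Root it at a weighted centroid $o$, so that every component of $R-o$ has $\pi$-weight at most $\pi(V_H)/2$. Let $D_v$ be the set of descendants of $v$, including $v$. The *priority* of $v$ in $R$ is

$$q(v)=\kappa(D_v).$$

Priorities do not decrease on the way to the root. For a link $e$ of $R$, let $q(e)$ be the priority of its lower end. For the other links of $H$, let $q(e)=0$.

**Lemma 3.** *There is an integer $a$, the same for all clusters, with $\lambda\le a=O(\lambda^3)$, such that for all $e\in E_H$, $v\in V_H$ and $B\subseteq V_H$,*

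$$\mathbb E\,q(e)\le aC_e,\qquad\mathbb E\,q(v)\le3aC_v,\qquad\Pr(o\in B)\le\frac{2a\,\sigma(B)}{\kappa(V_H)} .$$

*Proof.* If $e\in R$ has lower end $v$, then (4) and the choice of the root give $q(e)\le\sigma(D_v)\le(1+1/\beta)\,y_R(e)$. Fact 1 yields the first bound.

By subadditivity, $q(v)\le2C_v+\sum_{e\in\delta_H(v)}q(e)$. This yields the second.

If $o\in B$, every node outside $B$ lies below a link of $R$ that belongs to $\delta_H(B)$. Hence $\kappa(V_H)\le\sigma(B)+\sum_{e\in\delta_H(B)}q(e)$. The right side has expectation at most $2a\sigma(B)$, and Markov's inequality yields the third bound. □

A *scale* is a power of two $w$ with $1\le w\le\kappa(V_H)$. It stands for the total volume to be served. Fix a scale, and define the constants

$$\gamma=\frac1{16(1+r(r+5))},\qquad\varepsilon=\frac{\gamma}{32(36+6r)}$$

and the parameters

$$s=\max\left\{1,\left\lfloor\min\{(w^2/W)^{1/r},\,K^{1/(r-1)}\}\right\rfloor\right\},\qquad t=s^r,\qquad L=\frac wt,$$

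$$\rho=\max\{1,\lfloor\varepsilon s/a^2\rfloor\},\qquad N=cKa^2\lambda^2 .$$

Here $c$ is a large integer depending only on $r$, chosen in Lemma 6. From the definitions,

$$\rho\le s\le t\le Ks,\qquad N\rho\ge\tfrac12c\,\varepsilon Ks\lambda^2. \tag{6}$$

**Pieces.** A piece is generated as follows. Draw the rooted tree $R$, and set

$$p(v)=\min\left\{1,\ \frac1s\max\left\{1,\frac{q(v)}L\right\}\right\}.$$

Since $q(o)\ge w\ge Ls$, we have $p(o)=1$. Every other node $v$ tosses an independent coin with success probability $p(v)/p(\text{parent of }v)$. Let $Q$ be the set of nodes whose path to the root contains no failed coin. The *piece* is the pair $(R,Q)$. The set $Q$ spans a subtree of $R$ containing the root, and $\Pr(v\in Q\mid R)=p(v)\ge1/s$.

**Layers.** A *layer* consists of $\rho$ independent pieces. Each node that belongs to at least one of their sets $Q$ is *awarded* to the piece, among those containing it, in which it has the highest priority. Ties are broken by the index of the piece. From each piece we keep the links of $R$ whose two ends are awarded to that piece. The kept links form a forest, because they are a node-disjoint union of forests.

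For a set $S$ of nodes, let $R^S$ be the union of the paths in $R$ from the nodes of $S$ to the root. A VLAN $S$ is *short* in a piece if

$$\sum_{v\in R^S}C_v\le\frac{12aW}w .$$

It is *lost* in a piece of a layer if $S\subseteq Q$ and some node of $R^S$ is awarded to another piece. If $S\subseteq Q$ and $S$ is not lost, then the forest of the layer contains $R^S$.

**Lemma 4.** *Condition on one piece $(R,Q)$ of a layer, and let $S\subseteq Q$ be short in it. The probability that $S$ is lost in this piece is at most $\gamma/32$.*

*Proof.* There is nothing to prove if $\rho=1$. So assume $\rho\ge2$. Then $\rho\le\varepsilon s/a^2$ and $s\ge2$. The latter implies $t\le w^2/W$, that is, $L\ge W/w$.

Consider another piece $(R',Q')$, with root $o'$, priorities $q'$ and probabilities $p'$. Say that it *threatens* a node $v\in R^S$ if $v\in Q'$ and $q'(v)\ge q(v)$. For $0<y\le L$, the definition of $p'$ gives

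$$p'(v)\,\mathbf 1[q'(v)\ge y]\le\frac{q'(v)}{sy}. \tag{7}$$

First consider the nodes of $R^S$ with $q(v)\ge L$. By (7), Lemma 3 and shortness, the probability that one of them is threatened is at most

$$\sum_{v\in R^S}\frac{3aC_v}{sL}\le\frac{36a^2W}{swL}\le\frac{36a^2}s .$$

For the remaining nodes, we count entries into a cut instead of individual nodes. For a terminal $u\in S$ and a power of two $y$ with $1\le y<L$, form the group of nodes on the root path of $u$ with $y\le q(v)<2y$. There are at most $r\lambda$ nonempty groups, and they cover all nodes of $R^S$ with $q(v)<L$.

All nodes of a group are descendants of its highest node. By the definition of $\kappa$, they lie in a set $B$ with $\sigma(B)<2y$, which we choose as a function of $R$ alone. Suppose that a node of the group is threatened, and follow its path to $o'$ in $R'$. All nodes of that path belong to $Q'$ and have priority at least $y$ in $R'$. Hence either $o'\in B$, or some link $e\in\delta_H(B)$ of $R'$ has its lower end in $Q'$ and satisfies $q'(e)\ge y$. By Lemma 3 and (7), this has probability at most

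$$\frac{2a\sigma(B)}{w}+\frac{a\,C(\delta_H(B))}{sy}\le\frac{4aL}w+\frac{2a}s\le\frac{6a}s .$$

Since $\lambda\le a$, the other piece threatens some node of $R^S$ with probability at most $(36+6r)a^2/s$. Summing over the other pieces gives at most $(36+6r)\varepsilon=\gamma/32$. □

### 6.3. Sub-problem 3: Avoiding a set of links

We first analyse one piece in isolation. For a set $S$ of nodes, let $\theta(S)=\Pr(S\subseteq Q\mid R)$. This is the product of the success probabilities of the coins in $R^S$, so

$$\theta(S)\ge\prod_{v\in S}p(v). \tag{8}$$

For a VLAN $S$, define its *weight* in the piece by

$$Z(S)=\frac{\mathbf 1[S\subseteq Q]}{\theta(S)} .$$

Then $0\le Z(S)\le t$ and $\mathbb E[Z(S)\mid R]=1$.

Given $F\subseteq E_H$, call $S$ *good* in the piece if it is short and $R^S$ contains no link of $F$. This property depends on $R$, but not on the coins. For a list $\mathbf S=(S_1,\dots,S_t)$ of VLANs, with repetitions allowed, let

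$$Y(F,\mathbf S)=\frac1t\sum_{j=1}^tZ(S_j)\,\mathbf 1[S_j\text{ is good}] .$$

**Lemma 5.** *Let $d$ be anchored in $H$ with $|d|=w$, and let $C(F)\le w/(4a)$. There is a list $\mathbf S$ of $t$ VLANs from the support of $d$ such that a random piece satisfies $\Pr(Y(F,\mathbf S)\ge1/4)\ge\gamma$.*

*Proof.* Draw $S_1,\dots,S_t$ from the distribution $d/w$, independently of each other and of the piece. By averaging, it suffices to prove the inequality for this random list. Write $Y=Y(F,\mathbf S)$.

*First moment.* Given $R$, a node $v$ belongs to $R^{S_j}$ with probability at most $\hat d(D_v)/w\le q(v)/w$, by (5). Likewise, a link $e$ belongs to $R^{S_j}$ with probability at most $q(e)/w$. Lemma 3 gives

$$\Pr(R^{S_j}\text{ meets }F)\le\frac{aC(F)}w\le\frac14,\qquad\mathbb E\sum_{v\in R^{S_j}}C_v\le\frac{3aW}w .$$

By Markov's inequality, $S_j$ fails to be short with probability at most $1/4$. So it is good with probability at least $1/2$, and $\mathbb EY\ge1/2$.

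*Second moment.* Fix $R$ and two VLANs $S,S'$. Since the coins are independent,

$$\mathbb E[Z(S)Z(S')\mid R]=\frac1{\theta(R^S\cap R^{S'})} .$$

Let $u\wedge z$ denote the lowest common ancestor of $u$ and $z$. For $u\in S$, the root path of $u$ meets $R^{S'}$ in the root path of $u\wedge z$, for some $z\in S'$. Thus $R^S\cap R^{S'}$ is the union of at most $r$ such paths, and (8) gives

$$\mathbb E[Z(S)Z(S')\mid R]\le\sum_{u\in S}\sum_{z\in S'}p(u\wedge z)^{-r}. \tag{9}$$

Fix $u$ and $y>0$. The nodes $z$ with $q(u\wedge z)\le y$, if there are any, are the descendants of the highest ancestor of $u$ with priority at most $y$. By (5), their $\hat d$-weight is at most $y$. Also, $p(v)^{-r}\le1+t\min\{1,L/q(v)\}^r$. Splitting the values of $q(u\wedge z)$ at $L,2L,4L,\dots$, and using $r\ge2$, we obtain

$$\sum_{z\in V_H}\hat d(\{z\})\,p(u\wedge z)^{-r}\le rw+t\Big(L+\sum_{i\ge0}2^{i+1}L\,2^{-ir}\Big)\le rw+5tL=(r+5)w .$$

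Averaging (9) over $S'$ therefore gives $\mathbb E[Z(S_i)Z(S_j)]\le r(r+5)$ for $i\ne j$. Since $\mathbb E\,Z(S_j)^2\le t$, it follows that $\mathbb EY^2\le1+r(r+5)$. By the Paley–Zygmund inequality,

$$\Pr(Y\ge1/4)\ge\frac{(\mathbb EY)^2}{4\,\mathbb EY^2}\ge\gamma .\qquad\square$$

We now pass from one demand and one set $F$ to all of them. The pieces are independent, which permits a union bound over all sets $F$ and all lists. The losses within a layer are not independent. However, they do not depend on $F$, so they need a union bound over single VLANs only.

**Lemma 6.** *Generate $N$ independent layers. With probability at least $1-3M^{-5}$, the following holds for every demand $d$ anchored in $H$ with $|d|=w$, and every $F\subseteq E_H$ with*

$$C(F)\le\min\{w/(4a),\,Ks\}:$$

*some VLAN in the support of $d$ is connected in one of the $N$ forests without using a link of $F$.*

*Proof.* *Losses.* For a VLAN $S$, let $\Lambda(S)$ be the sum of $Z(S)$ over all pieces, in all layers, in which $S$ is short and lost. By Lemma 4, $\mathbb E\Lambda(S)\le\gamma N\rho/32$.

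Let $\xi=\ln(NM^{r+5})$. Since $K\le M$, we have $\xi=O(\lambda+\ln c)$. By (1), the sum of $Z(S)$ over all $\rho$ pieces of one layer is at most $2\rho+t\xi\le t(\xi+2)$, except with probability $e^{-\xi}$.

Truncate the contribution of each layer to $\Lambda(S)$ at $t(\xi+2)$, and apply (1) to the $N$ independent truncated contributions. Except with probability $(N+1)e^{-\xi}$, no truncation takes place and

$$\Lambda(S)<\frac{\gamma N\rho}{16}+t\,\xi(\xi+2).$$

By (6), $N\rho\ge\frac12c\varepsilon t\lambda^2$. So the last term is at most $\gamma N\rho/16$ when $c$ is large enough. There are at most $M^r$ VLANs. Hence, with probability at least $1-2M^{-5}$,

$$\Lambda(S)<\frac{\gamma N\rho}8\qquad\text{for all }S. \tag{10}$$

*Gains.* Call a pair $(F,\mathbf S)$ *promising* if $|F|\le Ks$ and a random piece satisfies $\Pr(Y(F,\mathbf S)\ge1/4)\ge\gamma$. This notion does not depend on the sampled layers. The number of promising pairs is at most $(m+1)^{Ks}n^{rt}\le M^{(r+1)Ks}$.

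Fix a promising pair. By (2), more than $\gamma N\rho/2$ of the $N\rho$ pieces have $Y(F,\mathbf S)\ge1/4$, except with probability $e^{-\gamma N\rho/8}$. By (6), we have $M^{(r+1)Ks}e^{-\gamma N\rho/8}\le M^{-5}$ when $c$ is large enough. Hence, with probability at least $1-M^{-5}$,

$$\sum_{\text{pieces}}Y(F,\mathbf S)\ge\frac{\gamma N\rho}8\qquad\text{for all promising }(F,\mathbf S). \tag{11}$$

*Comparison.* Assume (10) and (11), and let $d$ and $F$ be as in the statement. Since $|F|\le C(F)\le Ks$, Lemma 5 gives a list $\mathbf S$ from the support of $d$ such that $(F,\mathbf S)$ is promising.

Suppose that each $S_j$ were lost in every piece in which it is good and contained in $Q$. Then the sum in (11) would be at most $\frac1t\sum_j\Lambda(S_j)<\gamma N\rho/8$, a contradiction. So in some piece, some $S_j$ is good, contained in $Q$ and not lost. The forest of that layer contains $R^{S_j}$, which connects $S_j$ and avoids $F$. □

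### 6.4. Complete design

Generate $N$ layers for every cluster and each of its scales. For every depth, every power of two $w$ with $1\le w\le M$, and every $i\le N$, take the union of the $i$-th forests at scale $w$ of the clusters of that depth that have this scale. These clusters are node-disjoint, so the union is a forest. Extend it arbitrarily to a spanning tree of $G$.

Let $\mathcal T_K$ be the resulting family. It has at most $\lambda^2N=k_0K$ trees, where

$$k_0=ca^2\lambda^4=O(\lambda^{10}).$$

The construction does not use the demand, and it takes time polynomial in $M$ and the input size.

We say that $F\subseteq E$ *blocks* a VLAN $S$ if $T[S]$ contains a link of $F$ for every $T\in\mathcal T_K$. Define

$$\Gamma=a+\frac{M^{1-2/r}W^{1/r}}K+\frac M{K^{r/(r-1)}} .$$

**Lemma 7.** *With probability at least $1-1/M$, the following holds for all $F\subseteq E$ and all demands $d$ with $U^*(d)\le1$. If $F$ blocks every VLAN in the support of $d$, then $|d|\le8r\lambda\Gamma\,C(F)$.*

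*Proof.* There are at most $M/2$ clusters, each with at most $M$ scales. So the conclusion of Lemma 6 holds for all of them with probability at least $1-1/M$. Assume that it does.

Let $d'\neq0$ be anchored in a cluster $H$, suppose that $F$ blocks all of its VLANs, and put $F_H=F\cap E_H$. We claim that

$$|d'|\le8\Gamma\,C(F_H). \tag{12}$$

At scale 1 we have $s=\rho=1$, so the forest of a layer is a spanning tree of $H$. Hence $F_H\ne\emptyset$, which proves (12) when $|d'|<1$.

Otherwise, choose the scale $w$ with $w\le|d'|<2w$, and scale $d'$ down to volume $w$. It remains anchored. A subtree of a forest of $H$ that avoids $F_H$ also avoids $F$. Lemma 6 therefore implies $C(F_H)>\min\{w/(4a),Ks\}$. Moreover, $s\ge\frac12\min\{(w^2/W)^{1/r},K^{1/(r-1)}\}$ and $w\le M$, so

$$\frac w{Ks}\le\frac{2M^{1-2/r}W^{1/r}}K+\frac{2M}{K^{r/(r-1)}}\le2\Gamma .$$

Thus $w\le4\Gamma\,C(F_H)$, and (12) follows.

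Finally, apply (12) to the demands $d_H/r$ of Lemma 2 and sum over the clusters. Each link belongs to at most $\lambda$ clusters. □

## 7. Comparing with unrestricted routing

We can now prove the main result.

**Theorem 3.** *Fix $r\ge2$. For every network with capacities at least 1, and every integer $k\ge1$, there is a family $\mathcal T$ of at most $k$ spanning trees such that, for all demands $d$ simultaneously,*

$$U(\mathcal T,d)\le O(\lambda^{23})\left(1+\frac{M^{1-2/r}W^{1/r}}k+\frac M{k^{r/(r-1)}}\right)U^*(d). \tag{13}$$

*A randomized algorithm finds such a family with probability at least $1-1/M$, in time polynomial in $M$ and the input size.*

*Proof.* By scaling, assume $U^*(d)=1$. Every unit of volume uses at least one link, so $|d|\le M$.

We first show that $U(\mathcal T_K,d)=O(\lambda^3\Gamma)$ whenever the conclusion of Lemma 7 holds. By linear programming duality for (3), there are lengths $\ell_e\ge0$ with $\sum_eC_e\ell_e=1$ such that

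$$U(\mathcal T_K,d)=\sum_Sd(S)\,\ell(S),\qquad\text{where }\ \ell(S)=\min_{T\in\mathcal T_K}\sum_{e\in T[S]}\ell_e\le1 .$$

For $0<\tau\le1$, let $d_\tau$ be the restriction of $d$ to the VLANs with $\ell(S)\ge\tau$. Let $g=\ln(4n^r|\mathcal T_K|)=O(\lambda)$. Put each link $e$ into a set $F$ independently, with probability $\min\{1,g\ell_e/\tau\}$.

A subtree of length at least $\tau$ is missed by $F$ with probability at most $e^{-g}$. So $F$ blocks all VLANs of $d_\tau$ with probability at least $3/4$. By Markov's inequality, $C(F)\le2g/\tau$ with probability at least $1/2$. Some $F$ has both properties, and Lemma 7 gives $|d_\tau|\le16r\lambda\Gamma g/\tau$. Therefore

$$U(\mathcal T_K,d)=\int_0^1|d_\tau|\,\mathrm d\tau\le1+\int_{1/M}^1\frac{16r\lambda\Gamma g}\tau\,\mathrm d\tau=O(\lambda^3\Gamma).$$

It remains to choose $K$. If $k\ge k_0$, take $K=\min\{M,\lfloor k/k_0\rfloor\}$ and $\mathcal T=\mathcal T_K$. When $K=M$, we have $\Gamma\le a+2$. Otherwise, $K\ge k/(2k_0)$. In both cases (13) follows, because $r/(r-1)\le2$ and $k_0^2=O(\lambda^{20})$.

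If $k<k_0$, take any single spanning tree. Its utilization is at most $|d|\le M\le k_0^2M/k^{r/(r-1)}$. □

Let $\Phi_r(n,\Delta,k)$ be the best ratio attainable with $k$ trees, in the worst case over networks with at most $n$ nodes and $C_v\le\Delta$ for all $v$.

**Corollary 1.** *For all $\Delta\ge4$, $k\ge1$ and sufficiently large $n$,*

$$\Phi_2(n,\Delta,k)=\tilde\Theta\left(1+\frac{\Delta\sqrt n}k+\frac{\Delta n}{k^2}\right).$$

*For fixed $r\ge2$ and fixed $\Delta\ge4$,*

$$\Phi_r(n,\Delta,k)=\tilde\Theta\left(1+\frac n{k^{r/(r-1)}}\right).$$

*Both statements remain true if the trees may depend on the demand.*

*Proof.* We have $M\le\Delta n$ and $M^{1-2/r}W^{1/r}\le\Delta n^{1-1/r}$. Also,

$$\frac{n^{1-1/r}}k=\left(\frac n{k^{r/(r-1)}}\right)^{1-1/r}\le1+\frac n{k^{r/(r-1)}} .$$

The upper bounds thus follow from Theorem 3. The lower bounds follow from Theorem 1 and the fact that every ratio is at least 1. □

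Finally, consider a finite collection of VLANs, each with at most $r$ terminals and with loads as in Section 3, none of which may be split. Let $U^{own}$ be the optimal utilization when every VLAN has its own spanning tree, as in [1].

**Corollary 2.** *Suppose that all capacities lie in $[1,C_{\max}]$, and let $\Phi$ be the factor in (13). Each VLAN can be mapped onto a single tree of the family of Theorem 3 so that the utilization is at most*

$$\big(2\Phi+C_{\max}\ln(2m)\big)\,U^{own}.$$

*In particular, for fixed $r$ and $\Delta$, a fixed family of $\lceil n^{1-1/r}\rceil$ trees comes within a polylogarithmic factor of one tree per VLAN, whatever the number of VLANs.*

*Proof.* Let $d$ be the demand obtained by adding the volumes of VLANs with the same terminals, and let $d_{\max}$ be the largest volume of a single VLAN. Then $U^{own}\ge U^*(d)$ and $U^{own}\ge d_{\max}/C_{\max}$.

Solve (3), and map each VLAN with terminals $S$ independently onto $T$ with probability $x_{S,T}/d(S)$. The utilization of a link is a sum of independent variables in $[0,d_{\max}]$, with mean at most $\Phi\,U^*(d)$. Apply (1) with $\xi=\ln(2m)$. With probability at least $1/2$, every link has utilization at most $2\Phi\,U^*(d)+d_{\max}\ln(2m)$. □

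## 8. Summary and conclusions

We determined, up to polylogarithmic factors, the worst-case cost of limiting the MSTP to $k$ spanning trees for point-to-point traffic. With bounded degrees and comparable capacities, this cost decreases as $n/k^2$ and becomes polylogarithmic at about $\sqrt n$ trees. Adapting the trees to the traffic improves the worst case by at most a polylogarithmic factor. Adapting the mapping is essential, since without it a nearly linear number of trees is needed. For uniformly loaded VLANs with at most $r$ terminals, the threshold is $n^{1-1/r}$.

These results are asymptotic. We did not optimize the logarithmic factors, and they are too large to give useful numerical guarantees for the number of trees that current switches support. The priority rule of Section 6.2 is simple, however, and could be tested as a generator of candidate trees for integer programming models.

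Two questions remain open. One is the correct dependence on $\Delta$ when $r>2$. The other is whether $\tilde O(n^{1-1/r})$ trees still suffice when the demands inside a VLAN differ widely in size.
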